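\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\DSR}{\mathsf{DSR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Caching Mixtures of Files Is Order-Optimal in Synchronized One-Hop Device-to-Device Networks with Known Fast Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Content placement in device-to-device (D2D) networks is usually optimized by choosing how often each file is cached. We ask what is possible when caches may store arbitrary functions of the library and transmitters are fully synchronized. Devices form a Poisson process, each cache has the size of one file, and the path loss exponent is $\alpha>2$. The Rayleigh fading changes in every slot and is known to all devices, power is limited in every slot, and files are arbitrarily long. For every request distribution and every signal-to-noise ratio ($\SNR$), we show that the largest one-hop rate at which the network can serve as many requests as the $K$ most popular files attract is of order $\log(1+\SNR\,K^{1-\alpha/2})$. This holds up to an arbitrarily small fraction of the receivers, on which the constants depend. If devices cache whole files, the best order under any placement is $\log(1+\SNR\,K^{-\alpha/2})$, so $K$ times more power is needed. The optimal order is attained by a decentralized placement in which each device stores the signs of random linear combinations of the files. At a fixed rate, this raises the number of files that can be served from order $\SNR^{2/\alpha}$ to order $\SNR^{2/(\alpha-2)}$. Every one-hop scheme that codes files separately and superposes their signals has a strictly smaller exponent. For $2<\alpha<3$, our one-hop scheme remains order-optimal when arbitrary relaying is allowed.
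\end{abstract}

\section{Introduction}

Much of the traffic in a wireless network consists of repeated requests for stored video. If devices cache this content and send it directly to one another, the same spectrum can be reused many times within a cell. The difficulty is that a device holds very little of the library. As the library grows, a requested file lies farther away and its signal arrives weaker.

Malak, Al-Shalash and Andrews \cite{Malak} asked how content should be cached under path loss, fading, interference and noise. They modeled the devices by a Poisson point process (PPP), gave each transmitter room for one file, and introduced the density of successful receptions (DSR) as the objective. They then optimized the probability with which each file is cached. They pointed out that transmit diversity should raise the DSR and that full synchronization would give an upper limit, and they left this case open.

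We determine that limit for fast fading known to the devices, up to a constant factor in rate and a small fraction of the receivers. For large libraries with heavy-tailed demand, no distribution of whole files comes close to it. A device does much better by storing a coarse mixture of many files, because this lets it take part in beamforming all of them at once.

\subsection{Related Work}

Caching probabilities for Poisson networks are optimized in \cite{Malak,BG,Chen}. Spatially correlated placement is studied in \cite{Malak2}, and joint transmission by devices that hold the same file in \cite{Amer}. Each of these works fixes the delivery scheme.

Scaling laws describe the dependence on the library size $M$. For a fixed cache size and heavy-tailed Zipf requests, the per-user throughput in the protocol model has order $1/M$ with one hop \cite{Ji}. Coded multicasting does not improve this order \cite{Ji2}, and a physical model with power control is treated in \cite{Lee}. Multihop delivery gives order $M^{-1/2}$ \cite{Jeon}. Liu, Lau and Caire \cite{LLC} found the scaling exponent of extended grid networks with Zipf requests. For $\alpha<3$ they attain it, up to an arbitrarily small loss in the exponent, by adapting the hierarchical relaying of \"Ozg\"ur, L\'ev\^eque and Tse \cite{OLT}.

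The closest work uses caches to let transmitters cooperate \cite{LiuLau,MN,NMA}. In particular, Hachem, Niesen and Diggavi \cite{HND} study the resulting beamforming gain at low $\SNR$. In those schemes the cooperating transmitters store common pieces of a file, so the gain is governed by the number of copies. Our scheme obtains a gain of order $K$ from $O(K)$ devices that together have room for only $O(1)$ copies of $K$ files.

We use three known ideas in the construction. Nazer, Gastpar, Jafar and Vishwanath \cite{Nazer} cancel interference by repeating a symbol over complementary fading states. Our lower bound for whole files is essentially an application of their method. Quantizing a precoded signal is standard when a central processor that knows the channel feeds the transmitters \cite{Simeone}. Estimating a vector from the signs of Gaussian projections is the basic step of one-bit compressed sensing \cite{PV}. The new step is to store the precoded signals before the channel, the requests or the locations are known.

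\subsection{Contributions}

All results concern the model of Sect.~\ref{model}: one-file caches, fast Rayleigh fading known to all devices, a power limit in every slot, and long files. Rates are determined up to constant factors and served fractions up to any fixed $\varepsilon>0$.

{\bf A decentralized placement that enables beamforming.} In Sect.~\ref{scheme}, each transmitter independently stores the signs of random mixtures of the files. During delivery, the devices send the stored bit whose mixing coefficients match the current fading.

{\bf The optimal one-hop DSR.} Suppose that coding is confined to disjoint groups of at most $B$ files, with one group per cache. Theorem~\ref{main} shows that the share of demand carried by the top $K$ files can be served at rates up to order
\[
\log\big(1+\SNR\,\min(B,K)\,K^{-\alpha/2}\big),
\]
and that beyond this order no larger share can be served. The case $B=1$ covers every placement of whole files, and $B=M$ covers every placement.

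{\bf The need to code across files.} Theorem~\ref{sep} treats caches that are divided among separately coded files whose signals are superposed. All such schemes lose a positive power of $K$ in $\SNR$.

{\bf Relaying.} For $2<\alpha<3$, Theorem~\ref{relay} extends the upper bound to arbitrary relaying and cooperation. In this range, one hop achieves the information-theoretic limit of the network within a constant factor.

{\bf Insights.} Each cache does not have to make any file recoverable. At a fixed rate with $\alpha=4$, whole-file caching serves on the order of $\sqrt{\SNR}$ files, and mixing serves on the order of $\SNR$ files with the same storage and power.

\section{System Model}\label{model}

Devices form a PPP of density $\lambda$ in $[0,L]^2$. As in \cite{Malak}, each is independently a transmitter with probability $\gamma_1\in(0,1)$ or a receiver with probability $\gamma_2=1-\gamma_1$. Put $\lambda_t=\lambda\gamma_1$ and $\lambda_r=\lambda\gamma_2$. Each receiver $y$ independently requests a file $d_y\in\{1,\dots,M\}$ with pmf $p_r(1)\ge\dots\ge p_r(M)$. We write $F_r(K)=\sum_{i\le K}p_r(i)$ and note that
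\begin{equation}\label{tail}
p_r(i)\le 1/K\qquad\text{for } i>K.
\end{equation}

Delivery lasts $n$ slots. In slot $t$, receiver $y$ observes
\begin{equation}\label{channel}
Y_y(t)=\sum_x h_{yx}(t)\,|y-x|^{-\alpha/2}X_x(t)+Z_y(t),
\end{equation}
where $\alpha>2$, and all $h_{yx}(t)\sim\mathcal{CN}(0,1)$ and $Z_y(t)\sim\mathcal{CN}(0,\sigma^2)$ are independent. The files $W_1,\dots,W_M$ are independent and uniform on a set $\cW$ of size $\lceil e^{nR}\rceil$, where $R>0$. Logarithms are natural.

In \cite{Malak}, a reception succeeds if the signal-to-interference-plus-noise ratio in one slot exceeds $T$. The corresponding rate here is $R=\log(1+T)$. Our model differs in that a file spans many fading states and any decoder may be used.

The devices share a source of common randomness. Let $\cG$ consist of this randomness and the locations of the transmitters and receivers. Let $\cF$ consist of $\cG$, the requests and all fading coefficients. The files and the noise are independent of each other and of $\cF$.

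{\bf Placement.} Using only $\cG$, a scheme partitions the library into \emph{generations} of at most $B$ files and assigns a generation $\cA_x$ to each transmitter $x$. The cache $V_x$ is a function of $\cG$ and the files in $\cA_x$, and takes at most $|\cW|$ values. For $B=1$ this includes all independent or spatially correlated placements of whole files. For $B=M$ only the cache size is restricted.

{\bf Delivery.} The input $X_x(t)$ is any function of $V_x$ and $\cF$ such that
\begin{equation}\label{power}
\E\big[|X_x(t)|^2\mid\cF\big]\le P\qquad\text{for all }x,t.
\end{equation}
Thus power cannot be saved for favorable fading states. Receiver $y$ estimates $W_{d_y}$ from its observations and $\cF$. The upper bounds allow the delivery to depend on future fading, but our scheme is causal. We define $\SNR=P\lambda_t^{\alpha/2}/\sigma^2$, the signal-to-noise ratio at the typical distance between transmitters. Table~\ref{notation} collects the notation.

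\begin{defi}{\bf Optimal density of successful receptions.} For generation size $B$,
\[
\DSR_B=\limsup_{L\to\infty}\,\limsup_{n\to\infty}\,\sup\ \frac{1}{L^2}\,\E\big[\text{number of receivers that decode their file}\big],
\]
where the supremum is over all placement and delivery schemes.
\end{defi}

Our lower bounds also hold with $\liminf$ in both places.

\begin{table}[t]\centering\footnotesize
\begin{tabular}{|l|l|}\hline
{\bf Symbol} & {\bf Definition}\\\hline
$\lambda_t$; $\lambda_r$ & Density of transmitters; density of receivers\\\hline
$M$; $B$ & Library size; largest generation size\\\hline
$p_r$; $F_r(K)$ & Request pmf; total popularity of the top $K$ files\\\hline
$n$; $R$ & Number of slots; file size in nats per slot\\\hline
$\SNR$ & $P\lambda_t^{\alpha/2}/\sigma^2$\\\hline
$\Gamma_B(K)$ & Effective signal-to-noise ratio, defined in (\ref{gamma})\\\hline
\end{tabular}
\caption{Notation.}\label{notation}
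\end{table}

\section{DSR with Cached Mixtures of Files}\label{scheme}

Consider $K$ transmitters and $K$ receivers with a common path gain $g$. If each transmitter serves one receiver, the received power is $gP$. If each divides its power among all receivers and the signals add coherently, the received power is $(K\sqrt{gP/K})^2=KgP$. To obtain this gain, a transmitter must send a combination of all $K$ files with coefficients set by the channel.

That combination is only one number per slot. A transmitter can therefore store it for guessed coefficients and wait until the channel agrees with the guess. If the guesses have the same law as the fading, almost every slot matches some stored value and almost every stored value is used. This section carries out the idea for random locations and requests. The result is expressed through
\begin{equation}\label{gamma}
\Gamma_B(K)=\SNR\,\min(B,K)\,K^{-\alpha/2},\qquad 1\le B,K\le M.
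\end{equation}

\subsection{Placement}

Only the top $K$ files are cached. Let $b=\min(B,K)$ and divide these files into $\lceil K/b\rceil$ generations whose sizes differ by at most one. Each has between $b/2$ and $b$ files. Define
\begin{equation}\label{pc}
p_c(i)=\frac12\Big(\frac{p_r(i)}{F_r(K)}+\frac1K\Big),\qquad w_i=\frac{p_c(i)}{p_c(\cA)}\quad\text{for $i$ in generation }\cA,
\end{equation}
where $p_c(\cA)=\sum_{i\in\cA}p_c(i)$. File $i$ is encoded into a word $u_i\in[-1,1]^k$. The code and its length $k$ are chosen in Appendix~\ref{appLB}.

Each transmitter $x$ independently picks generation $\cA$ with probability $p_c(\cA)$. It draws independent $\mathcal N(0,1)$ \emph{signatures} $a_{xi}(j)$, for $0\le i\le K$ and $1\le j\le k$, from the common randomness. It stores the $k$ bits
\begin{equation}\label{bits}
s_x(j)=\sign\Big(\sum_{i\in\cA}\sqrt{w_i}\,u_i(j)\,a_{xi}(j)+\Big(1-\sum_{i\in\cA}w_iu_i(j)^2\Big)^{1/2}a_{x0}(j)\Big).
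\end{equation}
The argument is the projection of a standard Gaussian vector on a unit vector. Decomposing $a_{xi}(j)$ along this projection gives, for fixed files and $i\in\cA$,
\begin{equation}\label{unbiased}
\E\big[a_{xi}(j)s_x(j)\big]=\sqrt{2w_i/\pi}\;u_i(j).
\end{equation}

\subsection{Delivery}

By (\ref{unbiased}), a receiver can estimate $u_i(j)$ from the sum of $a_{xi}(j)s_x(j)$ over many transmitters. The next lemma makes the channel form these sums for all receivers at once.

\begin{lem}\label{emulate}{\bf Matching the fading to the signatures.}
Fix finitely many transmitters and receivers, requests $d_y\le K$, an integer $J\ge1$, and real numbers $\theta_{yx}$ satisfying
\begin{equation}\label{contraction}
\sum_{y:\,d_y=i}\theta_{yx}^2\le1\qquad\text{for all }x,i.
\end{equation}
There is a causal scheme with inputs in $\{0,\pm\sqrt P\}$ that uses $2Jk$ slots and gives each receiver $y$ the values
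\begin{equation}\label{emulated}
\bar Y_y(j)=\sqrt P\sum_x\theta_{yx}|y-x|^{-\alpha/2}a_{xd_y}(j)s_x(j)+\bar Z_y(j)+e_y(j),\qquad 1\le j\le k.
\end{equation}
Given $\cF$, the $\bar Z_y(j)$ are independent centered Gaussians of variance at most $\sigma^2/(2J)$. Moreover, $k^{-1}\sum_je_y(j)^2\to0$ in probability as $k\to\infty$.
\end{lem}
\begin{proof}See Appendix~\ref{appEm}.\end{proof}

Setting $\theta_{yx}=0$ removes an unwanted link, and the remaining coefficients can equalize the path losses. Condition (\ref{contraction}) is the cost of serving several requests for the same file. We apply the lemma with square cells that contain a multiple of $K$ transmitters on average.

\begin{lem}\label{LB}{\bf Lower bound.}
For each $\eta\in(0,1)$ there is $c=c(\alpha,\gamma_1,\eta)>0$ such that, if $R\le c\log(1+\Gamma_B(K))$, the placement (\ref{bits}) achieves
\[
\DSR_B\ge\lambda_r(1-2\eta)F_r(K).
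\]
For $B=1$, independent caching of whole files with pmf $p_c$ achieves the same bound.
\end{lem}
\begin{proof}See Appendix~\ref{appLB}.\end{proof}

\section{An Upper Bound and the Optimal DSR}

The caches near a receiver can describe only a few files, so most requests outside the top $K$ must be served from far away. Distant transmitters can focus a large power on one receiver. The next lemma limits how much they can focus on many receivers together.

\begin{lem}\label{beam}{\bf Total beamforming power.}
Let $H$ be an $N_r\times N_t$ matrix with independent entries $H_{yx}\sim\mathcal{CN}(0,v_{yx})$, where $\sum_xv_{yx}\le\tau$ for every $y$. Let $\Psi(H)$ be the supremum of $\E_X\|HX\|^2$ over all laws of $X$ with $\E|X_x|^2\le P$ for every $x$. Then
\[
\E\,\Psi(H)\le5P\tau(N_r+2N_t).
\]
\end{lem}
\begin{proof}See Appendix~\ref{appBeam}.\end{proof}

\begin{lem}\label{UB}{\bf Upper bound.}
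For $\eta\in(0,1)$, let $c_2=20(\pi/\eta)^{\alpha/2}/(\gamma_2(\alpha-2))$. Then
\begin{equation}\label{ub}
\frac{\DSR_B}{\lambda_r}\le F_r(K)+2\eta+\frac{\log(1+c_2\Gamma_B(K))}{R}.
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{appUB}.\end{proof}

\begin{theo}\label{main}
In the model of Sect.~\ref{model}, for each $\varepsilon\in(0,1)$ there is $C=C(\alpha,\gamma_1,\varepsilon)$ such that, for all $M$, $p_r$, $\SNR>0$ and integers $1\le B,K\le M$,
\begin{align}
R\le C^{-1}\log(1+\Gamma_B(K))\quad&\Longrightarrow\quad\DSR_B\ge\lambda_r\big(F_r(K)-\varepsilon\big),\label{ach}\\
R\ge C\log(1+\Gamma_B(K))\quad&\Longrightarrow\quad\DSR_B\le\lambda_r\big(F_r(K)+\varepsilon\big).\label{con}
\end{align}
\end{theo}
\begin{proof}
Use Lemmas \ref{LB} and \ref{UB} with $\eta=\varepsilon/3$. Since $c_2\ge1$, we have $\log(1+c_2\Gamma)\le c_2\log(1+\Gamma)$. Hence $C=\max(1/c,\,c_2/\eta)$ suffices.
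\end{proof}

\begin{cor}\label{fixed}{\bf Fixed rate.}
Fix $R$ and $\varepsilon$. There are $c',C'>0$, depending only on $\alpha,\gamma_1,R,\varepsilon$, such that for all $p_r$, $\SNR\ge1$ and $B\in\{1,M\}$,
\[
F_r(c'\,\SNR^{\kappa})-\varepsilon\le\frac{\DSR_B}{\lambda_r}\le F_r(C'\,\SNR^{\kappa})+\varepsilon.
\]
Here $\kappa=2/\alpha$ for $B=1$, and $\kappa=2/(\alpha-2)$ for $B=M$.
\end{cor}
\begin{proof}
In both cases $\Gamma_B(K)=\SNR\,K^{-1/\kappa}$. Apply (\ref{ach}) to the largest $K\le M$ with $\Gamma_B(K)\ge e^{CR}-1$, and (\ref{con}) to the smallest $K\le M$ with $\Gamma_B(K)\le e^{R/C}-1$. If there is no such $K$, the corresponding inequality is trivial.
\end{proof}

{\bf Discussion.} The number of transmitters within range of a single link has order $\SNR^{2/\alpha}$. With whole files, synchronization can remove interference, but it extends the useful range by only a constant factor. With mixtures, files arrive from distances at which every individual link is far below the noise.

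\section{Different Caching and Transmission Strategies}

\subsection{Separately Coded Files}

A cache could also be divided among many files without mixing them. Call a scheme \emph{separable} if the following two conditions hold.
\begin{enumerate}
\item The cache is $V_x=(V_{x1},\dots,V_{xM})$, where $V_{xi}$ is a function of $W_i$ and $\cG$, and $V_x$ takes at most $|\cW|$ values.
\item The input is $X_x(t)=\sum_iX_{xi}(t)$, where $X_{xi}(t)$ is a function of $V_{xi}$ and $\cF$, and (\ref{power}) holds.
\end{enumerate}
This includes replicated or erasure-coded file fragments delivered by linear beamforming, zero forcing or linear interference alignment. Let $\DSR_{\rm sep}$ be the optimal DSR of this class.

\begin{theo}\label{sep}
For each $\varepsilon\in(0,1)$ there is $C=C(\alpha,\gamma_1,\varepsilon)$ such that, for all $M$, $p_r$, $\SNR>0$ and $1\le K\le M$,
\[
R\ge C\log\Big(1+\SNR\,\frac{(1+\log K)^{1+\alpha/2}}{K^{\min(\alpha/2,\,\alpha-2)}}\Big)
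\quad\Longrightarrow\quad\DSR_{\rm sep}\le\lambda_r\big(F_r(K)+\varepsilon\big).
\]
\end{theo}
\begin{proof}See Appendix~\ref{appSep}.\end{proof}

Since $\min(\alpha/2,\alpha-2)>\alpha/2-1$, separable schemes lose a power of $K$ relative to $\Gamma_M(K)$ for every $\alpha>2$. For $\alpha\ge4$ the bound is tight up to its logarithmic factor, because whole-file caching is separable. We do not claim tightness for $\alpha<4$.

\subsection{Arbitrary Relaying}

Now let every device transmit and receive in every slot, without self-interference, over the channel (\ref{channel}). The caches are as before, with $B=M$. Each input may depend on $\cF$, on the device's cache if it has one, and on everything it has received, subject to (\ref{power}). Let $\DSR_{\rm rel}\ge\DSR_M$ be the resulting optimum.

\begin{theo}\label{relay}
If $2<\alpha<3$, then (\ref{ach}) and (\ref{con}) hold for $\DSR_{\rm rel}$ with $\Gamma_M(K)=\SNR\,K^{1-\alpha/2}$ and a constant $C=C(\alpha,\gamma_1,\varepsilon)$.
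\end{theo}
\begin{proof}See Appendix~\ref{appRel}.\end{proof}

\section{Results for Zipf Requests and Discussion}

We now take $p_r(i)\propto i^{-\gamma_r}$, as in \cite{Malak}.

\begin{cor}{\bf Library growing with the $\SNR$.}
Fix $R$ and $\beta>0$, let $M=\lceil\SNR^\beta\rceil$, and let $\SNR\to\infty$. Take $B$ and $\kappa$ as in Corollary~\ref{fixed}. If $0\le\gamma_r<1$, then $\DSR_B/\lambda_r$ tends to $1$ for $\beta<\kappa$ and to $0$ for $\beta>\kappa$. If $\gamma_r=1$, it tends to $\min(1,\kappa/\beta)$.
\end{cor}
\begin{proof}
For $K\le M$, we have $F_r(K)=\Theta((K/M)^{1-\gamma_r})$ if $\gamma_r<1$, and $F_r(K)=(\log K+O(1))/\log M$ if $\gamma_r=1$. Apply Corollary~\ref{fixed} and let $\varepsilon\to0$.
\end{proof}

\begin{cor}\label{outage}{\bf Rate at a fixed outage.}
Fix $0\le\gamma_r<1$ and $\delta\in(0,1)$. For all sufficiently large $M$, the supremum of rates with $\DSR_B\ge(1-\delta)\lambda_r$ is
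\[
\Theta\big(\log(1+\SNR\,B\,M^{-\alpha/2})\big),
\]
with constants depending only on $\alpha,\gamma_1,\gamma_r,\delta$. For $2<\alpha<3$, the formula with $B=M$ also holds under arbitrary relaying.
\end{cor}
\begin{proof}
Use (\ref{ach}) with $K=M$ and $\varepsilon=\delta$. Use (\ref{con}) with $\varepsilon=(1-\delta)/2$ and $K=\lfloor c_0M\rfloor$, where $c_0$ is small enough that $F_r(K)<(1-\delta)/2$. For relaying, use Theorem~\ref{relay}.
\end{proof}

\begin{table}[t]\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}\hline
{\bf Strategy} & {\bf Exponent} & $\alpha=2.5$ & $\alpha=3$ & $\alpha=4$\\\hline
Whole files & $2/\alpha$ & $4/5$ & $2/3$ & $1/2$\\\hline
Separable (upper bound) & $\max\{2/\alpha,\,1/(\alpha-2)\}$ & $2$ & $1$ & $1/2$\\\hline
Mixtures & $2/(\alpha-2)$ & $4$ & $2$ & $1$\\\hline
\end{tabular}
\caption{Exponent of $\SNR$ in the number of files served in one hop at a fixed rate.}\label{exponents}
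\end{table}

{\bf Comparison of strategies.} Table~\ref{exponents} lists the exponents at a fixed rate. At a fixed $\SNR$, Corollary~\ref{outage} gives a one-hop rate of order $M^{1-\alpha/2}$. For $\alpha<3$ this exceeds the multihop order $M^{-1/2}$ of \cite{Jeon}. It has the exponent of hierarchical cooperation \cite{OLT,LLC}, with no relaying and no loss in the exponent. Those schemes, however, do not require the transmitters to know the fading.

{\bf Cost of the scheme.} As with ergodic interference alignment \cite{Nazer}, the files must be long enough for the quantized channel states to recur. In our construction this length grows at least exponentially with the number of links. The cost of learning the channel is not counted, and the constants are not optimized. The results are therefore limits on performance and do not describe a practical protocol.

\section{Conclusions}

For Poisson D2D networks with one-file caches, known fast fading and long files, we found the optimal one-hop tradeoff between rate and DSR, up to a constant factor in rate and a small fraction of the receivers. Mixing $B\le K$ files in a cache multiplies the effective $\SNR$ by order $B$ and needs no extra storage. Separately coded files cannot obtain the full gain by superposition. For $2<\alpha<3$, relaying improves on full mixing by at most a constant factor.

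It remains open how much of the gain survives with short files, imperfect channel knowledge or static fading. Our bounds also do not determine the order of the DSR when the served fraction tends to zero, or its dependence on a cache size that grows with the library.

\begin{appendix}

\subsection{Proof of Lemma \ref{emulate}}\label{appEm}

The inputs are real and each receiver keeps $\sqrt2\,\mathrm{Re}\,Y_y(t)$. The fading matrix $g(t)=(\sqrt2\,\mathrm{Re}\,h_{yx}(t))$ then has independent $\mathcal N(0,1)$ entries, and the noise is $\mathcal N(0,\sigma^2)$. We view matrices as vectors with the Euclidean norm.

{\bf Target channels.} Put $G_{yx}(j)=\theta_{yx}a_{xd_y}(j)$. By (\ref{contraction}),
\[
\|G(j)\|^2=\sum_{x,i}a_{xi}(j)^2\sum_{y:\,d_y=i}\theta_{yx}^2\le\sum_{x,i}a_{xi}(j)^2.
\]
So $G(j)$ is the image of a standard Gaussian vector under a linear contraction, and its covariance $\Sigma$ satisfies $\Sigma\preceq I$. From unused common randomness, draw independent $G'(j)\sim\mathcal N(0,I-\Sigma)$. Set $G^\pm(j)=G(j)\pm G'(j)$. For either sign, the sequence $G^\pm(1),\dots,G^\pm(k)$ is i.i.d.\ with the law of $g(t)$. The average of $G^+(j)$ and $G^-(j)$ is $G(j)$.

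{\bf Schedule.} Use $2J$ phases of $k$ slots. Half of them have targets $G^+$ and half have targets $G^-$. Given $\delta>0$, choose finitely many disjoint bins of diameter at most $\delta$ whose union has standard Gaussian measure at least $1-\delta$.

In slot $t$, find the first index $j$ not yet sent in this phase whose target is in the same bin as $g(t)$. If there is one, every transmitter sends $\sqrt P\,s_x(j)$. Otherwise all are silent. Every device can compute this schedule causally.

Within a phase, the number of indices sent from a bin is the smaller of the number of targets and the number of fading states in that bin. By the law of large numbers, the expected fraction of unsent indices is at most $\delta+o(1)$. Let $\tilde g(j)$ be the fading when $j$ is sent, and $0$ if it is unsent. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mismatch}
\E\,\frac1k\sum_j\|\tilde g(j)-G^\pm(j)\|^2\le\delta^2+\big((\delta+o(1))\,\E\|g(1)\|^4\big)^{1/2}.
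\end{equation}
Let $\delta\to0$ slowly enough with $k$ that this tends to zero.

{\bf Combining.} Let $\bar Y_y(j)$ be the average of the $2J$ observations of index $j$, counting a missing observation as zero. Its noise is as stated. Replacing each $\tilde g(j)$ by its target gives the first term of (\ref{emulated}). The error $|e_y(j)|$ of this replacement is at most $(P\sum_x|y-x|^{-\alpha})^{1/2}$ times the average over phases of $\|\tilde g(j)-G^\pm(j)\|$. The network is fixed, so (\ref{mismatch}) completes the proof.

\subsection{Proof of Lemma \ref{LB}}\label{appLB}

Write $\Gamma=\Gamma_B(K)$ and set
\[
c_1=\frac{8\pi\,2^{\alpha/2}}{\gamma_1\eta},\qquad \ell_0=(18\pi e\,c_1)^2,\qquad \ell=\max(\ell_0,\Gamma^{2/\alpha}),\qquad J=\lceil\ell^{\alpha/2}/\Gamma\rceil.
\]

{\bf Cells.} Tile the plane by square cells of area $\ell K/\lambda_t$. Their diameter is $D=(2\ell K/\lambda_t)^{1/2}$. Consider a receiver $y$ requesting $i\le K$, where $i$ belongs to generation $\cA$. Let $\nu$ be the number of requests for $i$ in its cell, including its own. Let $N$ be the number of transmitters of generation $\cA$ in the cell. For these transmitters put
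\[
\theta_{yx}=\nu^{-1/2}(|y-x|/D)^{\alpha/2},
\]
and put $\theta_{yx}=0$ for all others. Then (\ref{contraction}) holds.

Call $y$ \emph{good} if its cell lies in $[0,L]^2$ and
\[
N\ge\tfrac12\ell Kp_c(\cA),\qquad \nu\le\frac{2\ell Kp_c(i)}{\gamma_1\eta}.
\]
In a complete cell, $N$ is Poisson with mean $\ell Kp_c(\cA)\ge\ell/2$. By Chebyshev's inequality, the first condition fails with probability at most $8/\ell\le\eta$. By Slivnyak's theorem and (\ref{pc}),
\[
\E\,\nu=1+\ell Kp_r(i)\gamma_2/\gamma_1\le2\ell Kp_c(i)/\gamma_1,
\]
so the second fails with probability at most $\eta$. As $L\to\infty$, good receivers therefore have density at least $\lambda_r(1-2\eta)F_r(K)$. Each of them satisfies
\begin{equation}\label{good}
w_iN\ge\frac\ell4,\qquad N\ge\frac{\ell b}{8},\qquad\frac{\nu}{w_iN}\le\frac4{\gamma_1\eta}.
\end{equation}

{\bf Estimation.} Condition on the locations, requests, generation choices and files, and apply Lemma~\ref{emulate}. A good receiver forms $\hat u(j)=\zeta\,\bar Y_y(j)$ with $\zeta^2=\pi\nu D^\alpha/(2Pw_iN^2)$. Then
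\[
\hat u(j)=\sqrt{\frac{\pi}{2w_i}}\;\frac1N\sum_xa_{xi}(j)s_x(j)+\zeta\bar Z_y(j)+\zeta e_y(j),
\]
where the sum is over its $N$ transmitters. The summands are independent with second moment $1$. By (\ref{unbiased}) and (\ref{good}), the first term has mean $u_i(j)$ and variance at most $\pi/(2w_iN)\le c_1/\ell$. The variance of the second is at most
\[
\frac{\zeta^2\sigma^2}{2J}=\frac\pi4\cdot\frac{\nu}{w_iN}\cdot\frac1N\cdot\frac{(2\ell K)^{\alpha/2}}{J\,\SNR}\le\frac{c_1}{\ell}\cdot\frac{\ell^{\alpha/2}}{J\Gamma}\le\frac{c_1}\ell.
\]
The first terms are independent over $j$, and so are the second terms given $\cF$. Their fourth moments are bounded uniformly in $j$ and $k$. Chebyshev's inequality for each sequence, followed by the triangle inequality, gives
\begin{equation}\label{close}
\|\hat u-u_i\|\le3\sqrt{kc_1/\ell}
\end{equation}
with probability tending to $1$ as $k\to\infty$.

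{\bf Code.} Take a maximal subset of $[-1,1]^k$ with pairwise distances greater than $6\sqrt{kc_1/\ell}$. Under (\ref{close}), the nearest codeword is the correct one. Balls of radius $6\sqrt{kc_1/\ell}$ around the codewords cover the cube, and a ball of radius $z\sqrt k$ has volume at most $(2\pi ez^2)^{k/2}$. Hence the code has at least $(\ell/(18\pi ec_1))^{k/2}\ge\ell^{k/4}$ words.

Choose $k=\lceil4\log|\cW|/\log\ell\rceil$, so that every file value has a codeword. Since $\ell>16$, we have $2^k\le|\cW|$ for large $n$, and the bits fit in the cache. The $2Jk$ slots fit in the block for large $n$ whenever $R<\log\ell/(8J)$.

If $\Gamma\ge\ell_0^{\alpha/2}$, then $J=1$ and $\log\ell/(8J)\ge\log(1+\Gamma)/(8\alpha)$. Otherwise $J\le2\ell_0^{\alpha/2}/\Gamma$, and $\log\ell/(8J)\ge\log(1+\Gamma)/(16\ell_0^{\alpha/2})$. Take $c$ smaller than both coefficients. Every good receiver then decodes with probability tending to $1$, and Fatou's lemma gives the bound.

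For $B=1$, a transmitter that stores its whole file can compute (\ref{bits}) at delivery time.

\subsection{Proof of Lemma \ref{beam}}\label{appBeam}

We use the little Grothendieck inequality \cite{Nesterov}. If $A$ and $Q$ are real positive semidefinite matrices and all $Q_{jj}\le1$, then
\[
\tr(AQ)\le\frac\pi2\max_{z_j=\pm1}z^{\mathsf T}Az.
\]
The map $X\mapsto\|HX\|^2$ is a positive semidefinite form in the $2N_t$ real and imaginary parts of $X$. Each part has second moment at most $P$. Hence
\[
\Psi(H)\le\frac{\pi P}2\max_z\|Hz\|^2,
\]
where $z$ ranges over the $4^{N_t}$ vectors with entries $\pm1\pm\sqrt{-1}$.

We may assume $\tau>0$. For fixed $z$, the variables $|(Hz)_y|^2$ are independent and exponential with means at most $2\tau$. So $\E\exp(\|Hz\|^2/(4\tau))\le2^{N_r}$. Jensen's inequality gives
\[
\E\max_z\|Hz\|^2\le4\tau\log\big(2^{N_r}4^{N_t}\big).
\]
The claim follows because $2\pi\log2<5$.

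\subsection{Proof of Lemma \ref{UB}}\label{appUB}

Here and below, entropies and mutual informations are evaluated for a fixed value of $\cF$. Let $Y_y$ denote all observations of $y$. By Fano's inequality,
\begin{equation}\label{fano}
\mathbb P(y\text{ decodes}\mid\cF)\le\frac{I(W_{d_y};Y_y)+\log2}{\log|\cW|}.
\end{equation}
Choose $r$ with $\pi\lambda_tr^2=\eta K$, and let $U_y$ be the contents of the caches within distance $r$ of $y$. Suppose $d_y=i>K$ and $i\in\cA$. Reveal to $y$ both $U_y$ and the files $W_{\cA^c}$ outside this generation. It can then subtract every input except those of the farther transmitters of generation $\cA$. Let $\Pi_y(t)$ be the second moment, given $\cF$, of their combined signal at $y$. The Gaussian entropy bound gives
\begin{equation}\label{genie}
I(W_i;Y_y)\le I(W_i;U_y\mid W_{\cA^c})+\sum_{t=1}^n\log\big(1+\Pi_y(t)/\sigma^2\big).
\end{equation}

{\bf Nearby caches.} Since the files are independent,
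\[
\sum_{i\in\cA}I(W_i;U_y\mid W_{\cA^c})\le I(W_\cA;U_y\mid W_{\cA^c})\le\#\{x:|y-x|\le r,\ \cA_x=\cA\}\,\log|\cW|.
\]
These quantities depend only on $\cG$. Sum over generations and average over the request using (\ref{tail}). Through (\ref{fano}), the first term of (\ref{genie}) contributes at most $\lambda_rL^2\cdot\pi\lambda_tr^2/K=\eta\lambda_rL^2$ expected successes.

{\bf Distant transmitters.} Put
\[
v_{yx}=|y-x|^{-\alpha}\,\mathbf 1\{|y-x|>r,\ d_y>K,\ d_y\in\cA_x\}.
\]
Given $\cG$, the last two conditions hold together with probability at most $\min(B,K)/K$. Campbell's theorem gives $\E\sum_{y,x}v_{yx}\le\eta\tau\lambda_rL^2$, where
\[
\tau=\frac1\eta\cdot\frac{\min(B,K)}K\cdot\frac{2\pi\lambda_tr^{2-\alpha}}{\alpha-2}=\frac{2(\pi/\eta)^{\alpha/2}}{\alpha-2}\cdot\frac{\sigma^2}P\,\Gamma_B(K).
\]
Count every receiver with $\sum_xv_{yx}>\tau$ as a success. By Markov's inequality, there are at most $\eta\lambda_rL^2$ of them in expectation.

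Set $\Pi_y(t)=0$ for these receivers and for those with $d_y\le K$. The fading is independent of $(v_{yx})$, so Lemma~\ref{beam} applies to the remaining rows. For each $t$,
\[
\E\sum_y\Pi_y(t)\le5P\tau(\lambda_r+2\lambda_t)L^2\le c_2\,\sigma^2\,\Gamma_B(K)\,\lambda_rL^2.
\]
Jensen's inequality, applied to the average over receivers and slots, now gives
\[
\E\sum_y\frac1n\sum_t\log\big(1+\Pi_y(t)/\sigma^2\big)\le\lambda_rL^2\log\big(1+c_2\Gamma_B(K)\big).
\]
Finally, count all receivers with $d_y\le K$ as successes. Add the contributions, use $\log|\cW|\ge nR$, and let $n\to\infty$ to obtain (\ref{ub}).

\subsection{Proof of Theorem \ref{sep}}\label{appSep}

We reveal a random sample of the caches and estimate the other signals from it, as in Horvitz--Thompson sampling \cite{HT}. Let $\eta=\varepsilon/3$ and $\Lambda=1+\log K$, and choose $r$ with $\pi\lambda_tr^2=\eta K/\Lambda$. Implied constants depend only on $\alpha,\gamma_1,\eta$.

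For a receiver $y$ with $d_y=i>K$, reveal all files other than $W_i$. For each transmitter with $|y-x|\le r\sqrt K$, also reveal $V_{xi}$ independently with probability
\[
q_{yx}=\min(1,\,r^2/|y-x|^2).
\]
Let $\xi_x$ indicate that $V_{xi}$ is revealed. The information revealed about $W_i$ is on average at most $\sum_xq_{yx}H(V_{xi})$, where $H(\cdot)$ denotes entropy. Independence of the files gives $\sum_iH(V_{xi})\le\log|\cW|$. Also $\E\sum_xq_{yx}\le\pi\lambda_tr^2\Lambda=\eta K$. By (\ref{tail}) and (\ref{fano}), this information contributes at most $\eta\lambda_rL^2$ expected successes.

Fix a slot. Write $\tilde X_{xi}=X_{xi}-\E[X_{xi}\mid\cF]$ and $P_{xi}=\E[|\tilde X_{xi}|^2\mid\cF]$. Signals of different files are independent given $\cF$, so $\sum_iP_{xi}\le P$. The receiver subtracts the conditional mean, the signals of the other files, and
\[
\sum_{|y-x|\le r\sqrt K}\frac{\xi_x}{q_{yx}}\,h_{yx}|y-x|^{-\alpha/2}\tilde X_{xi}.
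\]
The variables $1-\xi_x/q_{yx}$ are independent and centered, with variances $1/q_{yx}-1$. Averaged over the sample, the residual signal therefore has second moment at most $\Pi_y'+\Pi_y''$. Here
\[
\Pi_y'=r^{-\alpha}\sum_x\phi(|y-x|)\,|h_{yx}|^2P_{xd_y},\qquad\phi(z)=(r/z)^{\alpha-2}\,\mathbf 1\{r<z\le r\sqrt K\},
\]
and $\Pi_y''$ is the conditional second moment of the total signal from beyond $r\sqrt K$. The latter dominates the part belonging to file $i$, again by independence. By concavity, the slot contributes at most $\log(1+(\Pi_y'+\Pi_y'')/\sigma^2)$ to the mutual information.

{\bf The term $\Pi''$.} As in Appendix~\ref{appUB}, count as successes the at most $\eta\lambda_rL^2$ expected receivers with large row sums, and apply Lemma~\ref{beam} to the others. For those receivers,
\[
\E\sum_y\Pi_y''=O\big(P\lambda_t(r\sqrt K)^{2-\alpha}\big)\lambda_rL^2=O\big(\SNR\,K^{2-\alpha}\Lambda^{\alpha/2-1}\big)\sigma^2\lambda_rL^2.
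\]

{\bf The term $\Pi'$.} For a transmitter $x$, let $S_{xi}=\sum_{y:\,d_y=i}\phi(|y-x|)|h_{yx}|^2$. Then
\[
\sum_{y:\,d_y>K}\Pi_y'\le Pr^{-\alpha}\sum_x\max_{i>K}S_{xi}.
\]
Put $A=K^{-1}\lambda_r\int_{\mathbb R^2}\phi(|y|)\,dy$. The integral is at most $\pi r^2\log K\cdot\max(1,K^{2-\alpha/2})$, so $A=O(\max(1,K^{2-\alpha/2}))$.

For $0\le\phi\le1$ we have $\E\,e^{\phi|h|^2/2}-1\le\phi$. The exponential formula for the PPP, convexity and (\ref{tail}) give, for $i>K$,
\[
\E\,e^{S_{xi}/2}-1\le e^{Kp_r(i)A}-1\le Kp_r(i)(e^A-1).
\]
Since $\max_ie^{S_{xi}/2}\le1+\sum_i(e^{S_{xi}/2}-1)$, Jensen's inequality gives $\E\max_{i>K}S_{xi}\le2(A+\log K)$. Therefore
\[
\E\sum_{y:\,d_y>K}\Pi_y'=O\big(\SNR\,K^{-\min(\alpha/2,\,\alpha-2)}\Lambda^{1+\alpha/2}\big)\sigma^2\lambda_rL^2.
\]

The last step of Appendix~\ref{appUB} now yields (\ref{ub}) for $\DSR_{\rm sep}$, with $c_2\Gamma_B(K)$ replaced by a constant times $\SNR\,K^{-\min(\alpha/2,\,\alpha-2)}\Lambda^{1+\alpha/2}$. The claim follows as in Theorem~\ref{main}.

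\subsection{Proof of Theorem \ref{relay}}\label{appRel}

Only (\ref{con}) needs proof. We bound the power that crosses a family of cuts, following the approach of \cite{OLT}. Let $\eta=\varepsilon/3$ and tile the plane by squares of side $a$, where $\lambda a^2=\eta K$. Assume $L\ge a$.

Call a receiver \emph{single} if its request exceeds $K$ and no other receiver in its square has the same request. By (\ref{tail}), the expected number of receivers with $d_y>K$ that are not single is at most $\eta\lambda_rL^2$. Count these, and all receivers with $d_y\le K$, as successes.

{\bf One square.} Let a square $Q$ contain $N_t$ caches and $N_r$ receivers. Let $\cD$ be the set of requests of its single receivers. Write $V_Q$ for its caches and $Y_Q$ for the observations of all its devices. The requests in $\cD$ are distinct, so
\begin{equation}\label{cut}
\sum_{y\in Q\text{ single}}I(W_{d_y};Y_y)\le I(W_\cD;V_Q)+I(W_\cD;Y_Q\mid V_Q).
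\end{equation}
By the chain rule and independence of the files,
\[
I(W_\cD;V_Q)\le\sum_{i\in\cD}I(W_i;V_Q\mid W_1,\dots,W_{i-1}).
\]
The summands depend only on $\cG$, and their sum over all files is at most $N_t\log|\cW|$. Also $\mathbb P(i\in\cD\mid\cG)\le N_r/K$. Summed over squares, the first term of (\ref{cut}) therefore contributes at most $\lambda_rL^2\lambda_ta^2/K\le\eta\lambda_rL^2$ expected successes.

The inputs of devices in $Q$ are determined by $V_Q$ and the past of $Y_Q$. The chain rule and the Gaussian entropy bound give
\begin{equation}\label{flow}
I(W_\cD;Y_Q\mid V_Q)\le\sum_t\sum_{y\in Q}\log\big(1+\Pi_y(t)/\sigma^2\big).
\end{equation}
Here $y$ ranges over all devices in $Q$, and $\Pi_y(t)$ is the conditional second moment of the signal reaching $y$ from outside $Q$.

{\bf Power across the cuts.} Fix a slot. Let $H$ be the channel matrix of all devices with the links inside each square deleted, so that $\E\sum_y\Pi_y=\E\|HX\|^2$. Write $H=\sum_{q\in\mathbb Z}H_q$, where $H_q$ keeps the links with length in $[\rho,2\rho)$ for $\rho=2^qa$.

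Group the rows of $H_q$ by a grid of boxes of side $\rho$ aligned with the squares. The rows of one box involve only devices in the concentric box of side $5\rho$. If that larger box contains $\nu$ devices, each row has total variance at most $(\nu-1)\rho^{-\alpha}$. By Lemma~\ref{beam}, the box contributes to $\E\|H_qX\|^2$ at most
\[
15P\rho^{-\alpha}\,\E[\nu(\nu-1)]\le15P\rho^{-\alpha}(25\lambda\rho^2)^2.
\]
Only scales $\rho\le\sqrt2L$ occur, so there are $O(L^2/\rho^2)$ boxes. For $q<0$, a nonzero row lies within $2\rho$ of the boundary of its square, which leaves $O(2^qL^2/\rho^2)$ boxes. Hence
\[
\E\|H_qX\|^2=O\big(P\lambda^2L^2a^{2-\alpha}\big)\;2^{q(2-\alpha)}\min(1,2^q).
\]
The square roots of the factors $2^{q(2-\alpha)}\min(1,2^q)$ are summable over $q\ge0$ because $\alpha>2$, and over $q<0$ because $\alpha<3$. Minkowski's inequality gives
\[
\E\sum_y\Pi_y\le c_3\,\sigma^2\,\Gamma_M(K)\,\lambda L^2
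\]
for some $c_3=c_3(\alpha,\gamma_1,\eta)\ge1$.

Apply Jensen's inequality to (\ref{flow}) over all devices and slots, and combine the result with (\ref{fano}) and (\ref{cut}). Letting $n\to\infty$, we obtain
\[
\frac{\DSR_{\rm rel}}{\lambda_r}\le F_r(K)+2\eta+\frac{\log(1+c_3\Gamma_M(K))}{\gamma_2R}.
\]
This proves (\ref{con}) for every $C\ge c_3/(\gamma_2\eta)$.

\end{appendix}

\end{document}
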